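\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|_\Psi}

\title{Global Group Fairness in Federated Learning\\ Is as Costly as Pooling the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much communication is needed to train a globally fair model in federated learning. We consider linear prediction in dimension $d$ with a penalty on the distance between the prediction distributions of two groups. Each client holds $m$ records, too few to solve the problem alone. If the metric compares only means, then $\widetilde O(d^2/(m\eps^2))$ bits suffice to come within $\eps$ of the best fairness-accuracy tradeoff. For the absolute loss, we prove that every other sufficiently regular integral probability metric requires $\widetilde\Theta(d^2/\eps^2)$ bits, which is the cost of uploading a complete training set. This covers the usual Maximum Mean Discrepancies (MMDs) and the Wasserstein distance. The bound allows unlimited interaction and arbitrary output predictors, and it holds for identically distributed clients. The same bound holds for linear least squares with the distance-kernel MMD. If the messages must be differentially private, then no polynomial number of clients suffices. Our technique also gives a tight communication bound for agnostic learning of halfspaces.
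\end{abstract}

\section{INTRODUCTION}
Federated learning \citep{mcmahan} rests on the expectation that clients can match centralized training while disclosing much less than their data. For convex learning problems this is a theorem. It is natural to hope that it remains true when the model must also be fair to two demographic groups across the whole population (\emph{global group fairness}).

\citet{rychener25} study this question for regularizers that compare the full prediction distributions of the two groups. They show that no such regularizer equals the average of its client-level versions, and they suggest that this obstruction is intrinsic. For MMD regularizers they work around it by sharing a few scalar predictions in each round. Their analysis concerns stationary points, while in experiments their method nearly matches the centralized fairness-accuracy tradeoff. This leaves a basic question open. Can any federated method be \emph{guaranteed} to attain the centralized tradeoff with less communication than data pooling, or with differentially private messages?

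We show that the answer is no. A central learner needs $\widetilde O(d/\eps^2)$ records to come within $\eps$ of the best linear model, and uploading them takes $\widetilde O(d^2/\eps^2)$ bits. Suppose that each client holds $m$ records. If fairness only concerns the mean prediction in each group, then federation divides this cost by $m$. If fairness concerns anything beyond the mean, then federation saves at most logarithmic factors. The contrast is sharpest when $m$ is only a polylogarithmic factor below $d/\eps^2$. Then $\widetilde O(d)$ bits, the size of a few models, suffice in the first case, whereas $\widetilde\Omega(d^2/\eps^2)$ bits are necessary in the second.

This paper contributes (1) a dichotomy for fairness metrics, with a tight communication bound for all distributional metrics, (2) a superpolynomial lower bound on the number of differentially private clients, and (3) a lower bound technique for fully interactive protocols with large local datasets. All lower bounds are unconditional and allow unlimited computation.

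\paragraph{Notation}
We write $\P^{Z|A=a}$ for the conditional law of $Z$ given $A=a$, and $g_\#\nu$ for the image of a measure $\nu$ under a map $g$. The standard Gaussian measures on $\R$ and $\R^d$ are $\gamma_1$ and $\gamma$. For a signed measure $\nu$ on $\R$ with total mass zero and finite first moment, we set $W(\nu)=\int|\nu((-\infty,t])|\,{\rm d}t$. This equals the supremum of $\int f\,{\rm d}\nu$ over all $1$-Lipschitz $f$, so $W(\P_1-\P_2)$ is the $1$-Wasserstein distance.

\section{RELATED WORK}
\paragraph{Fair Federated Learning}
Distributional fairness is studied in centralized learning by \citet{agarwal} and \citet{rychener22}. Federated methods reweight clients \citep{ezzeldin}, constrain expectations \citep{chu}, or track the MMD \citep{rychener25}. \citet{hamman} relate local to global fairness, and \citet{xue} study fair classification under federated differential privacy. We know of no earlier communication lower bound for training under a distributional fairness regularizer.

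\paragraph{Communication and Privacy}
For mean estimation and linear regression, about $d$ bits per client are needed to attain the centralized rate \citep{zhang,braverman}. These bounds concern sufficient statistics, which are far smaller than the data. For agnostic classification, \citet{balcan} obtain a constant-factor approximation with little communication. For additive error $\eps$ and two parties, \citet{kane} show that $\widetilde\Omega(1/\eps)$ examples may have to be sent, while subsampling sends $\widetilde O(d/\eps^2)$. A spatial notion of communication is considered in \citet{spatial}. \citet{dudeja} prove communication bounds for non-Gaussian component analysis. Locally private learning with one record per client is polynomially equivalent to statistical query learning \citep{kasi}. That equivalence does not cover clients who compute jointly on many records and protect each record separately.

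\paragraph{Hidden Directions and Bounded Memory}
Our hard instances hide an oscillation in one direction of a Gaussian, following \citet{dks}, \citet{bruna} and \citet{dkr}. Lemma~\ref{lem:fourier} is a two-source extractor estimate, related to the Gaussian correlation inequality of \citet{chakrabarti}. The devices of truncating large posterior values and isolating the samples on which an extractor fails come from \citet{grt}. With them, \citet{gklr} proved a memory bound of order $d^2/\eps$ for noisy parities and conjectured $d^2/\eps^2$. An optimal memory bound for that problem appeared recently \citep{lpn}. One-pass memory bounds constrain protocols in which the clients speak once, in a fixed order. Our argument allows any number of rounds and applies to linear prediction.

\section{FAIR FEDERATED LEARNING WITH INTEGRAL PROBABILITY METRICS}\label{sec:setting}
A record consists of features $X\in\R^d$, a target $Y\in\R$ and a protected attribute $A\in\{0,1\}$. As in \citet{rychener25}, a predictor $h:\R^d\to\R$ is judged by
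\begin{equation}\label{eq:F}
F(h)=\E[L(h(X),Y)]+\lambda\,\D\big(\P^{h(X)|A=0},\P^{h(X)|A=1}\big)^2 ,
\end{equation}
where $L$ is the absolute or the squared loss and $\lambda\ge0$. We set $F(h)=\infty$ if $h(X)$ is not integrable. The benchmark class is $\mathcal H=\{\ip{\theta,\cdot}:\|\theta\|\le2r\}$, and $h$ is \emph{$\eps$-optimal} if $F(h)\le\min_{\mathcal H}F+\eps$. The distribution $\P$ belongs to the class $\mathcal P_r$ defined by $\P(A=0)=1/2$ and
\[
\E\exp(\ip{v,V}^2/100)\le2\quad\text{for all unit vectors }v,\qquad V=(X,Y/r^2).
\]

\begin{definition}[Admissible Metric]
Let $\Psi$ be a family of functions on $\R$, and put $\nm{\nu}=\sup_{\psi\in\Psi}|\int\psi\,{\rm d}\nu|$ and $\D(\P_1,\P_2)=\nm{\P_1-\P_2}$. We call $\D$ \emph{admissible} if there is a constant $C_\D$ such that all differences $\nu,\nu'$ of two distributions with finite first moments have finite seminorm and satisfy
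\begin{equation}\label{eq:adm}
\big|\nm\nu^2-\nm{\nu'}^2\big|\le C_\D\,(1+\nm\nu+\nm{\nu'})\,W(\nu-\nu').
\end{equation}
An admissible metric is \emph{mean-based} if every $\psi\in\Psi$ is affine, and \emph{distributional} otherwise.
\end{definition}

A mean-based metric is a constant $c_\D$ times the absolute difference of the means. The Wasserstein distance is admissible and distributional. The MMD of a kernel $\kappa$ is admissible whenever $\kappa$ is Lipschitz in each argument, because $\nm\nu^2-\nm{\nu'}^2=\iint\kappa\,{\rm d}(\nu-\nu')\,{\rm d}(\nu+\nu')$. In particular, the Gaussian kernel, the Laplacian kernel and the distance kernel $|s|+|t|-|s-t|$ give distributional metrics. Taking $\nu'=0$ in \eqref{eq:adm} shows that
\begin{equation}\label{eq:growth}
\nm\nu\le1+2C_\D W(\nu),\qquad\text{and}\qquad\nm\nu\to0\ \text{ as }\ W(\nu)\to0 .
\end{equation}

There are $K$ clients, each with $m$ independent records from $\P$, and $N=Km$. Lower bounds for such identically distributed clients also apply when heterogeneity is allowed.

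\begin{definition}[Protocol]
In each of the $B$ steps of a \emph{$B$-bit protocol}, a client determined by the previous bits and a public random seed broadcasts one bit. The bit may depend on that client's data and private coins, the seed and the previous bits. The server computes a predictor from the seed and the transcript $\Pi\in\{0,1\}^B$. The protocol \emph{solves} \eqref{eq:F} if, for every $\P\in\mathcal P_r$, this predictor is $\eps$-optimal with probability at least $2/3$.
\end{definition}

Messages from the server are functions of the seed and the transcript, so they are free. The model includes finite-precision versions of FedAvg and of function tracking.

\begin{assumption}[Parameter Range]\label{ass}
We have $r_0\le r\le\min\{d^{1/20},\eps^{-1/7}\}$ and $Nd/\eps\le\exp(cr^2)$, where the large constant $r_0$ and the small constant $c\in(0,1/4]$ depend only on $\D$ and $\lambda$.
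\end{assumption}

Assumption~\ref{ass} is in force throughout, and $\widetilde O$, $\widetilde\Omega$, $\widetilde\Theta$ hide powers of $r$. In the main case of interest, $N$ and $1/\eps$ are positive powers of $d$ and $r$ is of order $\sqrt{\log d}$. The hidden factors are then polylogarithmic. We have not optimized their exponents.

\section{ALGORITHM DESIGN}\label{sec:alg}
We describe two protocols. Let $n=\lceil r^Cd/\eps^2\rceil$ for a sufficiently large absolute constant $C$. The first protocol uploads $n$ records in rounded form, and the server minimizes the empirical version of \eqref{eq:F} over $\mathcal H$.

\begin{proposition}[Data Pooling]\label{prop:pool}
If $\D$ is admissible and $N\ge n$, then data pooling solves \eqref{eq:F} with $\widetilde O(d^2/\eps^2)$ bits.
\end{proposition}

For a mean-based metric, the penalty of a linear model is $\lambda c_\D^2\ip{\theta,\Delta}^2$ with $\Delta=2\E[(-1)^AX]$. This is convex in $\theta$. Algorithm~\ref{alg} estimates $\Delta$ and then runs the minibatch-prox method of \citet{wang}.

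\begin{algorithm}[ht]
\caption{Federated Learning with a Mean-Based Metric}\label{alg}
\begin{algorithmic}[1]
\State Set $m'=\min\{m,n\}$, $T=\lceil n/m'\rceil$ and $\theta^0=0$
\State Select $2T$ disjoint batches of $m'$ records, each held by a single client
\State Broadcast the averages of $2(-1)^AX$ over batches $1,\dots,T$, and let $\widehat\Delta$ be their mean
\For{$t=1,\dots,T$}
\State The owner of batch $T+t$, whose average loss is $\widehat L_t$, broadcasts
\Statex \qquad\qquad $\theta^t=\arg\min_{\|\theta\|\le2r}\ \widehat L_t(\theta)+\lambda c_\D^2\ip{\theta,\widehat\Delta}^2+\frac\eta2\|\theta-\theta^{t-1}\|^2$
\EndFor
\State Output $T^{-1}\sum_{t=1}^T\theta^t$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Mean-Based Fairness]\label{prop:mean}
Let $\D$ be mean-based and $N\ge8n$. For a suitable $\eta$ and with rounded messages, Algorithm~\ref{alg} solves \eqref{eq:F} with $\widetilde O(d+d^2/(m\eps^2))$ bits.
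\end{proposition}

Proposition~\ref{prop:mean} includes learning without fairness as the case $\lambda=0$. Both propositions use standard tools and serve as benchmarks for the next section.

\section{ANALYSIS OF ARBITRARY PROTOCOLS}\label{sec:analysis}
We now show that data pooling is optimal for distributional metrics, and then turn to privacy.

\subsection{Communication Analysis}
\begin{theorem}[Optimality of Data Pooling]\label{thm:main}
Let $\lambda>0$ and $m\le d/(r^{11}\eps^2)$. Suppose that either
\begin{enumerate}
\item[(a)] $L$ is the absolute loss, $\D$ is any distributional metric, and the server may output any measurable predictor; or
\item[(b)] $L$ is the squared loss, $\D$ is the distance-kernel MMD, and the server outputs a linear predictor.
\end{enumerate}
Then every protocol that solves \eqref{eq:F} communicates $B\ge d^2/(r^{13}\eps^2)$ bits.
\end{theorem}

For the absolute loss, $N\ge8n$ and $m$ as in the theorem, we thus have a dichotomy. The optimal communication is
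\[
\widetilde O\Big(\frac{d^2}{m\eps^2}\Big)\ \text{ if $\D$ is mean-based},\qquad\quad
\widetilde\Theta\Big(\frac{d^2}{\eps^2}\Big)\ \text{ for every other admissible $\D$}.
\]
In case (a), training a larger model such as a neural network does not help, although the benchmark is only linear. The kernel in case (b) is the one used in the experiments of \citet{rychener25}. The theorem also has a version for stored datasets.

\begin{corollary}[Empirical Fair Learning]\label{cor:erm}
In the setting of Theorem~\ref{thm:main}, let $N\ge n$. Suppose that on every dataset a protocol returns, with probability at least $3/4$, a model in $\mathcal H$ that is $\eps/2$-optimal for the pooled empirical distribution. Then $B\ge d^2/(r^{13}\eps^2)$.
\end{corollary}

For $N$ of order $n$, this bound is $\widetilde\Omega(Nd)$, the size of the entire dataset. It already applies with $K=r^{O(1)}$ clients.

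The proof of Theorem~\ref{thm:main} has two parts. We first construct populations in which the best way to reduce unfairness uses a faint oscillation of the feature density along a hidden direction $u$. Any $\eps$-optimal predictor then confines $u$ to an exponentially small set.

We then bound what a transcript reveals about $u$. The sharp Hausdorff--Young inequality implies that a record contributes only if the transcript singles it out, which costs about $d$ bits. So the information in the transcript is carried by about $B/d$ records. Imagine that these records are disclosed. If there are far fewer than $d/\eps^2$ of them, we show that the disclosure must \emph{double} the information about $u$. The argument can be repeated with a new set of records of the same size. After $O(\log N)$ repetitions the information exceeds that in the whole dataset, which is impossible. Appendix~\ref{app:lower} gives the details.

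The same argument applies to a classical problem without fairness.

\begin{corollary}[Agnostic Halfspaces]\label{cor:half}
Let $m\le d/(r^{11}\eps^2)$. Suppose that, for every distribution of binary labeled examples with standard Gaussian features, a protocol outputs with probability at least $2/3$ a classifier whose error is within $\eps$ of the best halfspace. Then $B\ge d^2/(r^{13}\eps^2)$.
\end{corollary}

This matches the cost of uploading $O(d/\eps^2)$ rounded examples.

\subsection{Differential Privacy}
A protocol is \emph{$(\eps_{\rm DP},\delta)$-private} if, for every seed and every set $\mathcal T$ of transcripts, the transcripts $\Pi,\Pi'$ on any two inputs that differ in one record satisfy $\Pr[\Pi\in\mathcal T]\le e^{\eps_{\rm DP}}\Pr[\Pi'\in\mathcal T]+\delta$. This is record-level differential privacy against the server. It is the guarantee obtained when clients add noise to their model updates and shared predictions.

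\begin{theorem}[Impossibility of Private Fair Federation]\label{thm:dp}
In the setting of Theorem~\ref{thm:main}, no $(d/4,1/N)$-private protocol with $B\le\exp(d^{1/3})$ solves \eqref{eq:F}.
\end{theorem}

The only upper bound on $N$ here is the one in Assumption~\ref{ass}. Hence a private protocol needs $N>(\eps/d)\exp(cr^2)$ records. This is superpolynomial in $d/\eps$ already for $r=\log(d/\eps)$. It is exponential in a power of $d$ when $r$ and $1/\eps$ are powers of $d$. In contrast, convex Lipschitz problems can be solved with polynomially many records even under local privacy \citep{duchi}.

\section{Conclusions}
In the worst case, distributional fairness removes the communication advantage of federated learning, and it rules out private messages at polynomial sample sizes. These results concern near-optimal tradeoffs and are compatible with convergence to stationary points. They show that a guarantee of near-optimality for function tracking, or for any other inexpensive method, needs further assumptions on the data.

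Our lower bounds do not cover predictors that observe $A$, and the privacy bound does not cover trusted or cryptographic aggregation. We also leave open whether Corollary~\ref{cor:erm} holds for two clients, and whether case (b) of Theorem~\ref{thm:main} extends to nonlinear outputs.

\appendix
\section*{\LARGE Appendix}
\section{Auxiliary Results}
\subsection{Generalization Bound}
\begin{lemma}[Uniform Convergence]\label{lem:uc}
Let $\widehat F$ be the objective \eqref{eq:F} for the empirical distribution $\widehat\P$ of $n'\in[n,N]$ independent records from $\P\in\mathcal P_r$. If $\D$ is admissible, then $\sup_{\mathcal H}|\widehat F-F|\le\eps/4$ with probability at least $0.95$.
\end{lemma}
\begin{proof}
We use standard empirical process bounds; see \citet{vershynin}. Let
\[
\zeta=\sup_{\|v\|=1}W\big(\widehat\P^{\ip{v,V}}-\P^{\ip{v,V}}\big),
\]
and split the integral defining $W$ at $|t|=r^2$. By the VC inequality for halfspaces, the inner part has expectation $O(r^2\sqrt{d/n'})$. The outer part is at most $\sup_v(\widehat\E+\E)(|\ip{v,V}|-r^2)_+$. By symmetrization, contraction and the sub-Gaussian tail, its expectation is $O(\sqrt{d/n'}+e^{-r^4/100})$. Hence $\E\zeta=O(r^2\sqrt{d/n'})$. The same holds within each group, on the event that both groups have at least $n'/3$ records, which fails with probability $e^{-\Omega(n')}$. The empirical second moment matrix of $V$ has expected error $O(\sqrt{d/n'})$ in operator norm.

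The residual of a model in $\mathcal H$ is $\ip{v,V}$ with $\|v\|\le2r^2$, so these bounds control both losses. By \eqref{eq:adm} and \eqref{eq:growth} they also control the penalty. Markov's inequality gives a total error $r^{O(1)}\sqrt{d/n'}\le\eps/4$ with probability at least $0.95$.
\end{proof}

\subsection{Two Estimates for the Sine Kernel}
Let $\mu=\mathcal N(0,I_d/d)$. For $0<\omega\le\sqrt d$, put
\[
s(u,z)=\sin(\omega\ip{u,z}),\qquad q_*=e^7d/\omega^2,\qquad\tau=2e^{-d/q_*}=2\exp(-\omega^2/e^7).
\]

\begin{lemma}[Extractor Estimate]\label{lem:fourier}
Let $w:\R^d\to[0,e^d]$ satisfy $\int w\,{\rm d}\mu\le2$. Then the function $z\mapsto\int w(u)s(u,z)\mu({\rm d}u)$ has $L^{q_*}(\gamma)$ norm at most $\tau e^{-d/q_*}$. In particular, its absolute value exceeds $\tau$ with $\gamma$-probability at most $e^{-d}$. The same holds with $(u,\mu)$ and $(z,\gamma)$ exchanged.
\end{lemma}
\begin{proof}
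Let $f$ be the Lebesgue density of $w\mu$, and let $\hat f(y)=\int f(u)e^{-2\pi i\ip{u,y}}{\rm d}u$. Let $p\in(1,2]$ be conjugate to $q_*$. The sharp Hausdorff--Young inequality \citep{beckner} states that
\[
\|\hat f\|_{q_*}\le\big(p^{1/p}/q_*^{1/q_*}\big)^{d/2}\|f\|_p .
\]
We have $p^{q_*/p}=(1+1/(q_*-1))^{q_*-1}\le e$ and $\|f\|_p^{q_*}\le\|f\|_\infty\|f\|_1^{q_*-1}\le e^d(d/2\pi)^{d/2}2^{q_*}$. If $z\sim\gamma$, then $\omega z/2\pi$ has density at most $(2\pi/\omega^2)^{d/2}$. Therefore
\[
\int|\hat f(\omega z/2\pi)|^{q_*}\gamma({\rm d}z)\le2^{q_*}e^d\Big(\frac{ed}{q_*\omega^2}\Big)^{d/2}=2^{q_*}e^{-2d}.
\]
Taking imaginary parts gives the first claim, and Markov's inequality gives the second. The substitution $(u,z)\mapsto(z/\sqrt d,\sqrt d\,u)$ gives the third.
\end{proof}

\begin{lemma}[Sums over Arbitrary Subsets]\label{lem:tail}
Let $\max\{1,\log N\}\le\ell\le\min\{d/128,\omega^2/8\}$ and $q=2\lfloor d/(128\ell)\rfloor$. With probability at least $1-e^{-d/64}$ over $(z_1,\dots,z_N)\sim\gamma^N$, for all $t\ge1$ and all $S\subseteq\{1,\dots,N\}$ with $|S|\le t$,
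\[
\mu\Big(\Big\{u:\sum_{i\in S}s(u,z_i)>9\sqrt{qt}\Big\}\Big)\le e^{-q}.
\]
\end{lemma}
\begin{proof}
The least singular value of a $d\times k$ standard Gaussian matrix is below $\sqrt d-\sqrt k-x$ with probability at most $e^{-x^2/2}$ \citep[Theorem~II.13]{ds}. Take $k=\min\{q,N\}$ and $x=\sqrt d/4$, and use a union bound over at most $N^q\le e^{d/64}$ supports. With the stated probability, $\|\sum_ia_iz_i\|^2\ge d\|a\|^2/4$ for all $a\in\R^N$ with at most $q$ nonzero entries.

Fix such $z_1,\dots,z_N$ and expand the sines into exponentials. Below, the sums run over $i_1,\dots,i_q\in S$ and all choices of $q$ signs, and $a=\sum_j\pm e_{i_j}$. We obtain
\[
\int\Big(\sum_{i\in S}s(u,z_i)\Big)^q\mu({\rm d}u)
\le2^{-q}\sum e^{-\omega^2\|\sum_ia_iz_i\|^2/(2d)}
\le2^{-q}\sum e^{-\omega^2\|a\|^2/8}
=\E\Big(\sum_{i\in S}\cos\xi_i\Big)^q,
\]
where the $\xi_i$ are independent $\mathcal N(0,\omega^2/4)$ variables. Now $\E\cos\xi_i=e^{-\omega^2/8}\le1/N$. By symmetrization and Khintchine's inequality, the last sum has $L^q$ norm at most $1+2\sqrt{q|S|}\le3\sqrt{qt}$. Markov's inequality finishes the proof.
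\end{proof}

\subsection{Distributional Metrics Detect Oscillations}
\begin{lemma}[Detectable Oscillation]\label{lem:signal}
If $\D$ is distributional, then there are $t_0\in\R$, $0<\xi_-<\xi_+$ and $c_1>0$ with the following property. For all large $r$ there is $\omega\in[\xi_-r,\xi_+r]$ such that the image $\sigma$ of $2\sin(\omega x)\gamma_1({\rm d}x)$ under $x\mapsto t_0+rx$ satisfies $\nm\sigma\ge c_1/r$.
\end{lemma}
\begin{proof}
Choose a non-affine $\psi\in\Psi$. Applying \eqref{eq:growth} to differences of point masses shows that $\psi$ is continuous and grows at most linearly. For some $t_0$, the odd function $\phi(t)=\psi(t_0+t)-\psi(t_0-t)$ is not linear. Indeed, otherwise the distributional derivative $\psi''$ would be invariant under all reflections and hence constant, and linear growth would make $\psi$ affine.

Thus $\phi$ is not a polynomial, and its Fourier transform is an odd tempered distribution that is not supported at the origin. So there is a smooth $\chi$, supported in an interval $[\xi_-,\xi_+]\subset(0,\infty)$, such that $\int\phi(t)\big(\int\chi(\xi)\sin(\xi t)\,{\rm d}\xi\big){\rm d}t\ne0$. Put
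\[
v_r(\xi)=\int\phi(t)\sin(\xi t)e^{-t^2/(2r^2)}{\rm d}t .
\]
By dominated convergence, $\int\chi v_r$ tends to this nonzero number as $r\to\infty$. Hence $\max_{[\xi_-,\xi_+]}|v_r|$ is bounded away from zero for large $r$. If $\xi$ is a maximizer and $\omega=\xi r$, then $\int\psi\,{\rm d}\sigma=v_r(\xi)/(\sqrt{2\pi}\,r)$.
\end{proof}

\section{Proofs}
\subsection{Proofs of Section~\ref{sec:alg}}
With probability at least $0.99$, every coordinate of $V$ in every record is at most $r^2$ in absolute value. On this event, every number sent by either protocol can be encoded to precision $n^{-5}$ with $O(\log n)=O(r^2)$ bits.

\begin{proof}[Proof of Proposition~\ref{prop:pool}]
On this event all predictions and residuals are $O(r^4\sqrt d)$, and rounding changes them by $O(r^2\sqrt d\,n^{-5})$. By \eqref{eq:adm} and \eqref{eq:growth}, it changes $\widehat F$ by at most $\eps/4$ on $\mathcal H$. Lemma~\ref{lem:uc} shows that the output is $\eps$-optimal with probability at least $0.94$. The protocol sends $O(ndr^2)$ bits.
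\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
There are at least $N/(2m')\ge2T$ disjoint batches. Since $\|\Delta\|=O(1)$ and $\E\|\widehat\Delta-\Delta\|^2=O(d/n)$, replacing $\Delta$ by $\widehat\Delta$ changes the objective uniformly on $\mathcal H$ by $O(r^2\sqrt{d/n})$ in expectation. Condition on $\widehat\Delta$. Let $F'$ be the resulting convex objective, $\theta^*$ its minimizer, and $F'_t$ its version with the expected loss replaced by $\widehat L_t$. At each fixed $\theta$, the loss subgradient of a fresh record has second moment at most $G^2=O(r^4d)$.

Let $\theta'$ be the minimizer in step $t$ when the loss $L_i$ of record $i$ is replaced by zero. It is independent of that record. Strong convexity gives $\|\theta^t-\theta'\|\le\|\nabla L_i(\theta')\|/(\eta m')$. Since $L_i$ is convex and the expected loss is $G$-Lipschitz, it follows that $\E[F'(\theta^t)-F'_t(\theta^t)]\le2G^2/(\eta m')$. Optimality of $\theta^t$ also gives
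\[
F'_t(\theta^t)-F'_t(\theta^*)\le\tfrac\eta2\big(\|\theta^{t-1}-\theta^*\|^2-\|\theta^t-\theta^*\|^2\big).
\]
Summing and using convexity, the output has expected suboptimality at most $2\eta r^2/T+2G^2/(\eta m')$ for $F'$. This is at most $4rG/\sqrt n$ when $\eta=(G/r)\sqrt{T/m'}$. Rounding contributes $O(1/n)$, and Markov's inequality gives the required success probability. The protocol sends $2T$ vectors in $\R^d$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:analysis}}\label{app:lower}
\subsubsection{The Hidden Direction Problem}
All our lower bounds follow from the next theorem. Draw $u\sim\mu$, and give each client $m$ independent records from
\[
Q_u({\rm d}z)=(1+\beta s(u,z))\,\gamma({\rm d}z),\qquad0<\beta\le1/2 .
\]
This is a probability measure because $s(u,\cdot)$ is odd.

\begin{theorem}[Hidden Direction]\label{thm:core}
There are absolute constants $c_0,d_0>0$ such that the following holds. Assume
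\[
d\ge d_0,\qquad\log(Nd)\le\ell\le d^{1/4},\qquad2e^7\ell\le\omega^2\le d,\qquad m\beta^2\le c_0d/\ell .
\]
Consider a $B$-bit protocol with a fixed seed and $B\le e^{\sqrt d}$. Suppose that there are sets $U_\pi$ with $\mu(U_\pi)\le e^{-d/10}$ such that $u\in U_\Pi$ with probability at least $1/2$. Then the protocol is not $(d/2,1/N)$-private, and $B\ge c_0d^2/(\ell\beta)^2$.
\end{theorem}

\begin{proof}
Let $q$ be as in Lemma~\ref{lem:tail} and $R=q/40$. For large $d_0$ and small $c_0$,
\[
R\le d/2560,\qquad N,\,B+1\le e^{R/100},\qquad m\beta^2\le R/4,\qquad\tau\le1/(4N).
\]
Let $I_k$ index the records $z^k$ of client $k$, and put
\[
G_S=\prod_{i\in S}(1+\beta s(u,z_i)),\qquad\text{so that}\quad|\log G_S|\le|S| .
\]
Write $\P_1$ for the law described above, and $\P_0$ for the law under which the records are drawn from $\gamma$ independently of $u$. For every $u$ we have $\int G_{I_k}^2\,{\rm d}\gamma^m\le(1+\beta^2)^m\le e^{R/4}$.

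Let $\pi$ range over the strings of length at most $B$ that occur as a prefix of $\Pi$ with probability $\P_0(\pi)>0$. Given the data, the probability of the prefix $\pi$ is a product of one factor per client, each depending only on that client's data. Hence, under $\P_0$ and given the prefix $\pi$, the $z^k$ are independent, with laws that we denote by $\rho_k^\pi$. Moreover,
\[
\Lambda(u,\pi):=\frac{\P_1(\pi\mid u)}{\P_0(\pi)}=\prod_k\Lambda_k(u,\pi),\qquad\Lambda_k(u,\pi)=\int G_{I_k}\,{\rm d}\rho_k^\pi .
\]

\paragraph{Part 1: Stopping the Protocol}
Fix $u$ and a prefix length. Then $\Lambda_k$ is the likelihood ratio of the prefix between $\P_1$ and the law in which only client $k$ samples from $\gamma$. Thus $\E_1\Lambda_k^{-1}=1$, and Jensen's inequality gives $\E_1\Lambda_k\le\int G_{I_k}^2\,{\rm d}\gamma^m\le e^{R/4}$. Except with $\P_1$-probability $2K(B+1)e^{-3R/4}$, all $\Lambda_k$ therefore stay in $[e^{-R},e^R]$ throughout the protocol. Also,
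\[
\P_1\big(u\in U_\Pi,\ \Lambda(u,\Pi)\le e^R\big)\le e^{R-d/10}.
\]
Let $\Pi^*$ be the shortest prefix with $\Lambda(u,\Pi^*)>e^R$. Each bit changes only the factor of its speaker. So the event
\[
\mathcal E=\big\{\Pi^*\text{ exists},\ \ \Lambda(u,\Pi^*)\le e^{3R},\ \ \min_k\Lambda_k(u,\Pi^*)\ge e^{-R}\big\}
\]
has $\P_1(\mathcal E)\ge1/3$.

For the rest of the proof, $\P$ and $\E$ refer to the law of $(u,\pi,z)=(u,\Pi^*,z)$ under $\P_1$ conditioned on $\mathcal E$. Whether a given prefix equals $\Pi^*$ and satisfies $\mathcal E$ depends only on $u$ and that prefix. Hence, under $\P$ and given $(u,\pi)$, the $z^k$ are independent with laws $G_{I_k}\rho_k^\pi/\Lambda_k$. Define
\[
\widetilde\P=\P({\rm d}u,\pi)\prod_k\rho_k^\pi({\rm d}z^k),\qquad
\mathbb M=\mu({\rm d}u)\,\P_0(\pi)\prod_k\rho_k^\pi({\rm d}z^k).
\]
The first is a probability measure, and $\widetilde\P\le3e^{3R}\mathbb M$. The $(u,z)$-marginal of the second is $(B+1)\,\mu\otimes\gamma^N$. If an event $\mathcal A$ depends only on $(u,\pi,z^k)$ for a single $k$, the Cauchy--Schwarz inequality gives
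\begin{equation}\label{eq:transfer}
\P(\mathcal A)\le3e^{4R}\int_{\mathcal A}G_{I_k}\,{\rm d}\mathbb M\le e^{5R}\,\mathbb M(\mathcal A)^{1/2}.
\end{equation}

\paragraph{Part 2: Selecting the Informative Records}
For each client we construct sets $\emptyset=S_0^k\subseteq S_1^k\subseteq\dots\subseteq I_k$ that are functions of $(\pi,z^k)$. Given $S_j^k$, let
\[
O=O_j^k=\big(\pi,\,S_j^k,\,(z_i)_{i\in S_j^k}\big).
\]
Let $w_O$ be the $\mu$-density of $u$ given $O$ under $\P$, in a version that is a probability density for every value of $O$. Start from $w=w_O$ and scan the indices $i\in I_k\setminus S_j^k$ in increasing order, as follows.
\begin{enumerate}
\item Set $w$ to zero wherever it exceeds $e^d$.
\item If $|\int w(u')s(u',z_i)\mu({\rm d}u')|>\tau$, \emph{flag} $i$. Otherwise multiply $w$ by $1+\beta s(\cdot,z_i)$.
\end{enumerate}
Let $S_{j+1}^k$ consist of $S_j^k$ and the flagged indices, and put $S_j=\bigcup_kS_j^k$.

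Throughout the scan, $\int w\,{\rm d}\mu\le1+m\tau\le2$. So Lemma~\ref{lem:fourier} applies at every test. Moreover, the set $Z=Z(\pi,z^k)$ on which $w$ is ever set to zero has $\mu(Z)\le2me^{-d}$. Then \eqref{eq:transfer} gives $\P(u\in Z)\le e^{-R}$. Outside $Z$, the final weight equals $w_O\,G_{I_k\setminus S_{j+1}^k}$.

We measure the information available at level $j$ by
\[
\Gamma_j=\sum_k\E\log\Lambda_k^j,\qquad\Lambda_k^j=\int G_{I_k}\,\rho_k^\pi({\rm d}z^k\mid O_j^k).
\]
Since $\Lambda_k^0=\Lambda_k$, we have
\begin{equation}\label{eq:range}
\Gamma_0\ge R,\qquad\Gamma_j\le N\quad\text{for all }j .
\end{equation}
Under $\P$, the law of $z^k$ given $(u,O)$ is $G_{I_k}\rho_k^\pi(\cdot\mid O)/\Lambda_k^j$. With $D=\log(\Lambda_k^j/G_{S_{j+1}^k})$, Fubini's theorem therefore gives
\[
\E[\mathbf 1_{u\notin Z}\,e^D]=\E\int\rho_k^\pi({\rm d}z^k\mid O)\int_{Z^c}w_O\,G_{I_k\setminus S_{j+1}^k}\,{\rm d}\mu\le1+m\tau .
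\]
Use $D\le e^D-1$ outside $Z$ and $D\le2m$ on $Z$. This yields $\E D\le m\tau+3me^{-R}$. Summing over clients,
\begin{equation}\label{eq:select}
\Gamma_j\le\E\log G_{S_{j+1}}+1 .
\end{equation}

\paragraph{Part 3: Private Protocols}
Suppose that the protocol is $(d/2,1/N)$-private. We use the standard link between privacy and generalization \citep{dwork}. An index $i$ belongs to $S_1$ exactly when $z_i$ lies in a set $H_i(\pi,z_{<i})$. By Lemma~\ref{lem:fourier}, this set has $Q_u$-measure at most $2e^{-d}$ for every $u$. Let $\Pi'$ be the transcript when $z_i$ is replaced by a fresh draw from $Q_u$. Given $u$, the pair $(\Pi',z_{<i})$ is independent of $z_i$. Comparing $\Pi$ with $\Pi'$ gives
\[
\P_1\big(z_i\in H_i(\pi,z_{<i})\text{ for some prefix $\pi$ of }\Pi\big)\le e^{d/2}\cdot2(B+1)e^{-d}+1/N\le2/N .
\]
As $\P_1(\mathcal E)\ge1/3$, we get $\E|S_1|\le6$. Now \eqref{eq:select} gives $\Gamma_0\le7$, contradicting \eqref{eq:range}. This proves the first claim.

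\paragraph{Part 4: Counting the Selected Records}
We now drop the privacy assumption and suppose that $B<c_0d^2/(\ell\beta)^2$. Let $J=\lceil2\ell\rceil$, so that $2^J\ge N$. For a fixed level $j$, string $\pi$ and index set $S$, run the scans with $O_j^k=(\pi,S\cap I_k,(z_i)_{i\in S\cap I_k})$. Let $f_j(\pi,S,z)$ be the total number of flags. Under $\gamma^N$, given the records in $S$ and all earlier records, each index is flagged with probability at most $e^{-d}$. Thus $\E_0e^{df_j/2}\le(1+e^{-d/2})^N\le2$. Since $\sum_SN^{-|S|}\le e$, the variable
\[
\sum_{j<J}\sum_\pi\sum_S2^{-B-1}N^{-|S|}e^{df_j(\pi,S,z)/2}
\]
has mean at most $2eJ$. It is at most $e^d$ outside a set of $\gamma^N$-measure $2eJe^{-d}$. Outside that set, for all $\pi$ and $j<J$,
\[
|S_{j+1}|\le(1+2\ell/d)|S_j|+3+2B/d .
\]
As $(1+2\ell/d)^J\le2$, it follows that
\begin{equation}\label{eq:count}
|S_j|\le t:=18\ell(1+B/d)\qquad\text{for all }j\le J .
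\end{equation}
Our assumption on $B$ gives $\beta^2t\le5\ell+18c_0d/\ell$. For small $c_0$ and large $d_0$, we therefore have $9\beta\sqrt{qt}\le R/4$.

\paragraph{Part 5: An Exponential Moment}
Fix $1\le j\le J$. Put $g_k=\log G_{S_j^k}$ and $\bar g_k=\min\{g_k,R\}$. Let $\mathcal A$ be the event that the sum of the $g_k$ over some interval of clients exceeds $R/4$. We have $g_k\le\beta\sum_{i\in S_j^k}s(u,z_i)$, and $\mathbb M$ is the product of $\mu$ and a measure on $(\pi,z)$. So \eqref{eq:count} and Lemma~\ref{lem:tail} give
\[
\mathbb M(\mathcal A)\le(B+1)\big(2eJe^{-d}+e^{-d/64}+K^2e^{-q}\big)\le e^{-39R}.
\]
By \eqref{eq:transfer}, $\P(g_k>R)\le e^{-R}$. Since $g_k\le m$,
\begin{equation}\label{eq:trunc}
\E\log G_{S_j}\le\E\sum_k\bar g_k+1 .
\end{equation}
Let $\alpha=\widetilde\P(\mathcal A\mid u,\pi)$. Its mean is at most $3e^{-36R}$, so $\alpha\le e^{-5R}$ except with probability $e^{-5R}$.

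Fix $(u,\pi)$ with $\alpha\le e^{-5R}$. Under $\widetilde\P$ the $\bar g_k$ are then independent. Cut the sequence of clients into blocks, closing a block as soon as its sum exceeds $R/4$. Given the earlier blocks, another block is closed with probability at most $\alpha$. A closed block has sum at most $2R$, and the remainder has sum at most $R/4$. Hence
\[
\widetilde\E\big[e^{2\sum_k\bar g_k}\mid u,\pi\big]\le e^{R/2}\sum_{i\ge0}(\alpha e^{4R})^i\le2e^{R/2}.
\]
For all other $(u,\pi)$ the left side is at most $e^{2N}$. Therefore
\begin{equation}\label{eq:mgf}
\E\log\widetilde\E\big[e^{2\sum_k\bar g_k}\mid u,\pi\big]\le R/2+1 .
\end{equation}

\paragraph{Combining the Estimates}
Given $(u,\pi)$, each $\bar g_k$ is a function of $O_j^k$. The conditional law of $(O_j^k)_k$ under $\P$ has density $\prod_k\Lambda_k^j/\Lambda_k$ with respect to its conditional law under $\widetilde\P$. The expected relative entropy between these laws is thus $\Gamma_j-\Gamma_0$. The Donsker--Varadhan inequality and \eqref{eq:mgf} give
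\[
2\,\E\sum_k\bar g_k\le\Gamma_j-\Gamma_0+R/2+1 .
\]
Together with \eqref{eq:select}, \eqref{eq:trunc} and $\Gamma_0\ge R\ge10$, this shows that
\[
2\Gamma_{j-1}\le\Gamma_j-\Gamma_0+R/2+5\le\Gamma_j\qquad(1\le j\le J).
\]
Hence $\Gamma_J\ge2^JR>N$, contradicting \eqref{eq:range}.
\end{proof}

\subsubsection{Reduction to Fair Learning}
\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:dp}]
To lighten the notation, we let $u$ have dimension $d$ and use at most $d+2$ features. The statements leave enough slack to absorb this shift. All estimates hold for $r\ge r_0$, and implicit constants depend only on $\D$ and $\lambda$. Put
\[
\beta=r^4\eps\le r^{-3},\qquad\ell=cr^2 .
\]
Call $u$ \emph{typical} if $|\|u\|-1|\le d^{-1/3}$. This has $\mu$-probability at least $0.9$. In each case we choose $\omega=\Theta(r)$ and distributions $\P_u\in\mathcal P_r$ with two properties.
\begin{enumerate}
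\item[(i)] A record from $\P_u$ can be generated from one draw $z\sim Q_u$ and private coins, without knowing $u$.
\item[(ii)] For each permitted output $h$, the set of typical $u$ for which $h$ is $\eps$-optimal under $\P_u$ has $\mu$-measure at most $e^{-d/10}$.
\end{enumerate}
By (i), a protocol that solves \eqref{eq:F} becomes a protocol for the hidden direction problem with the same length and privacy. By (ii), for some value of the seed it has sets $U_\pi$ as in Theorem~\ref{thm:core}. The conditions on $\ell$ and $\omega$ hold for small $c$, and $m\beta^2\le d/r^3\le c_0d/\ell$. Theorem~\ref{thm:dp} follows. For Theorem~\ref{thm:main} we may assume $B\le d^2/\eps^2\le e^{\sqrt d}$, and we obtain $B\ge c_0d^2/(r^{12}\eps^2)$, which suffices. It remains to construct $\P_u$.

\paragraph{Case (a): The Population}
Take $t_0,\omega,\sigma$ from Lemma~\ref{lem:signal}, and let $p=c_2/r$ for a small constant $c_2$. Then $\beta\le p\le1/2$. Draw $A$ uniformly and, independently, a type.
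\begin{itemize}
\item With probability $p$, let $X=(1,X_0,0)$ and $Y=t_0+rX_0$. Here $X_0$ has density $1+(-1)^A\sin(\omega x)$ with respect to $\gamma_1$.
\item With probability $1-p$, let $X=(1,0,(-1)^Az)$ and $Y=t_0\pm r^2$, with an independent fair sign.
\end{itemize}
Given the type alone, $X_0$ and $(-1)^Az$ are standard Gaussian. For a unit vector $v$, the variable $|\ip{v,V}|$ is thus stochastically dominated by $3+2|\xi|$ with $\xi\sim\gamma_1$. Hence $\P_u\in\mathcal P_r$, and (i) holds.

Fix $h$ with $F(h)<\infty$, and put $g(z)=h(1,0,z)$. The difference of the two prediction distributions is $\nu=p\nu_1+(1-p)\nu_2$. Here $\nu_1$ comes from the first type, and $\nu_2=2\beta\,g_\#(s(u,\cdot)\gamma)$. The expected loss is $pe_1+(1-p)(r^2+e_2)$, where $e_1$ is the expected loss on the first type and $e_2=\int(|g-t_0|-r^2)_+{\rm d}\gamma$.

Call a signed measure \emph{small} if it has total mass zero, total variation at most $4p$, a finite first moment, and seminorm at most $2p(1+4C_\D r)$. After division by $2p$, it is a difference of two distributions. So \eqref{eq:adm} implies, for small enough $c_2$, that
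\begin{equation}\label{eq:small}
\lambda\big|\nm{\nu'}^2-\nm{\nu''}^2\big|\le\tfrac12W(\nu'-\nu'')\qquad\text{for all small }\nu',\nu''.
\end{equation}
By \eqref{eq:growth}, the condition on the seminorm holds whenever $W(\nu')\le4pr$. In particular $p\sigma$ is small, since $W(\sigma)\le2r$. Put $F_0=(1-p)r^2+\lambda p^2\nm\sigma^2$.

\paragraph{Case (a): A Fixed Predictor Rarely Beats $F_0$}
Either $\nm\nu\ge p\nm\sigma$ or $\nu$ is small. In both cases,
\[
\lambda\nm\nu^2\ge\lambda p^2\nm\sigma^2-\tfrac12W(\nu-p\sigma).
\]
On the first type, $\sigma$ is the difference of the laws of $Y$ in the two groups. Hence $W(\nu_1-\sigma)\le2e_1$. Let $\bar g$ be $g$ clipped to $[t_0-r^2,t_0+r^2]$, and define $\bar\nu_2$ accordingly. Then $W(\nu_2-\bar\nu_2)\le2\beta e_2$. The loss absorbs both error terms, so
\[
F(h)\ge F_0-\tfrac12W(\bar\nu_2),\qquad
W(\bar\nu_2)=2\beta\int_{t_0-r^2}^{t_0+r^2}\Big|\int\mathbf 1_{\bar g(z)\le t}\,s(u,z)\,\gamma({\rm d}z)\Big|{\rm d}t .
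\]
By Lemma~\ref{lem:fourier} and Minkowski's inequality, $W(\bar\nu_2)$ has $L^{q_*}(\mu)$ norm at most $4\beta r^2\tau e^{-d/q_*}$. Outside a set of $\mu$-measure $e^{-d}$, we therefore have
\begin{equation}\label{eq:lowa}
F(h)\ge F_0-2\beta r^2\tau\ge F_0-\eps .
\end{equation}

\paragraph{Case (a): A Linear Model Beats $F_0$}
Let $u$ be typical and $\theta=(t_0,r,-ru/\|u\|)$, so that $\|\theta\|\le2r$. For this model, $e_1=0$, $\nu_1=\sigma$ and $e_2\le re^{-r^2/2}\le\eps$. Also $\nu_2=-\beta\sigma'$, where $\sigma'$ is defined like $\sigma$ with frequency $\omega\|u\|$. We have $W(\sigma')\le2r$ and $W(\sigma'-\sigma)\le2r\omega d^{-1/3}$. Both $\nu$ and $(p-(1-p)\beta)\sigma$ are small, and $(p-(1-p)\beta)^2\le p^2-p\beta/2$. So \eqref{eq:small} gives
\[
\min_{\mathcal H}F\le F_0+\eps-\tfrac12\lambda p\beta\nm\sigma^2+\beta r\omega d^{-1/3}.
\]
The subtracted term is $\Omega(r\eps)$ by Lemma~\ref{lem:signal}. The last term is $O(r^6d^{-1/3}\eps)\le\eps$. Thus $\min_{\mathcal H}F\le F_0-3\eps$, and \eqref{eq:lowa} proves (ii).

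\paragraph{Case (b): The Population}
For the distance kernel, the seminorm comes from an inner product $\ip{\cdot,\cdot}_\Psi$, and
\begin{equation}\label{eq:energy}
\nm\nu^2=2\int\nu((-\infty,t])^2{\rm d}t=\frac1\pi\int\Big|\int e^{i\xi t}\nu({\rm d}t)\Big|^2\frac{{\rm d}\xi}{\xi^2}.
\end{equation}
Draw $A$ uniformly. If $A=0$, let $X=(X_0,0)$ and $Y=X_0$, where $X_0\sim(1+\sin(rx))\gamma_1({\rm d}x)$. If $A=1$, let $X=(0,z)$ and $Y=0$. The odd perturbations do not change expectations of even functions. So $\P_u\in\mathcal P_r$, and (i) holds.

Write $\theta=(a,v)$, $b=\|v\|$ and $\mathcal N_b=\mathcal N(0,b^2)$. Let $\sigma_a$ be the image of $\sin(rx)\gamma_1({\rm d}x)$ under $x\mapsto ax$, and let $\sigma_{u,v}$ be the image of $s(u,\cdot)\gamma$ under $\ip{v,\cdot}$. The difference of the prediction distributions is
\[
(\mathcal N_{|a|}-\mathcal N_b)+(\sigma_a-\beta\sigma_{u,v}).
\]
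The first bracket is even and the second is odd, so they are orthogonal. Consequently,
\begin{align*}
F(\theta)&=\Phi_r(a,b)-2\lambda\beta\ip{\sigma_a,\sigma_{u,v}}_\Psi+\lambda\beta^2\nm{\sigma_{u,v}}^2,\\
\Phi_r(a,b)&=\Phi(a,b)+\lambda|a|\,\nm{\sigma_1}^2,\\
\Phi(a,b)&=\tfrac12(a-1)^2+\tfrac12b^2+\lambda\sqrt{2/\pi}\,\big(2\sqrt{a^2+b^2}-\sqrt2\,|a|-\sqrt2\,b\big).
\end{align*}
The function $\Phi$ is continuous and coercive on $\R\times[0,\infty)$. Its minimizers have $a>0$, because $\Phi(\frac12,\frac12)=\frac14$ and $\Phi\ge\frac12$ for $a\le0$. They have $b>0$, because $\partial_b\Phi(a,0)<0$ for $a>0$. By the Riemann--Lebesgue lemma and dominated convergence in \eqref{eq:energy}, $\nm{\sigma_1}\to0$ as $r\to\infty$. So for large $r$, a minimizer $(a_r,b_r)$ of $\Phi_r$ lies in a fixed compact subset of $(0,\infty)^2$. We choose $\omega=rb_r/a_r$.

\paragraph{Case (b): Near-Optimal Models Are Aligned with $u$}
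Let $u$ be typical, and first take $a=a_r$ and $v=b_ru/\|u\|$. With $\zeta=r/a_r$, we have $\sigma_a=\sin(\zeta t)\mathcal N_{a}({\rm d}t)$ and $\sigma_{u,v}=\sin(\zeta\|u\|t)\mathcal N_{b}({\rm d}t)$. The Fourier transform of the first measure is
\[
\tfrac i2\big(e^{-a^2(\xi-\zeta)^2/2}-e^{-a^2(\xi+\zeta)^2/2}\big),
\]
and that of the second has the same form. Both equal $i$ times a real function with the sign of $\xi$. The integrand of their inner product in \eqref{eq:energy} is therefore nonnegative, and it is $\Omega(r^{-2})$ on $|\xi-\zeta|\le1$. Also $\nm{\sigma_{u,v}}^2\le2W(\sigma_{u,v})\le2b_r$. Since $\beta\le r^{-3}$,
\[
\min_{\mathcal H}F\le\min\Phi_r-\Omega(\beta/r^2)\le\min\Phi_r-3\eps .
\]

Now let $(a,v)$ be $\eps$-optimal. Then $\frac12(a-1)^2\le F(0)+\eps\le2$, so $W(\sigma_a)\le|a|\le3$. Suppose that $|\ip{u,v}|\le\|v\|/2$. If $v=0$, then $\sigma_{u,v}=0$. Otherwise, the component of $u$ orthogonal to $v$ has squared norm at least $1/2$. Integrating over the corresponding component of $z$ shows that $\sigma_{u,v}$ has total variation at most $e^{-\omega^2/4}$. By the first formula in \eqref{eq:energy},
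\[
F(a,v)\ge\min\Phi_r-12\lambda\beta e^{-\omega^2/4}\ge\min\Phi_r-\eps ,
\]
which contradicts $\eps$-optimality. Hence $|\ip{u,v}|>\|v\|/2$. For fixed $v$, this event has $\mu$-measure at most $2e^{-d/8}$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
Run the protocol on independent records from $\P\in\mathcal P_r$. By Lemma~\ref{lem:uc}, its output is $\eps$-optimal for $\P$ with probability at least $0.7$. Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
Use the same reduction with $\omega=r$. Draw a uniform label $Y\in\{-1,1\}$ and put $X=Yz$. Then $X\sim\gamma$, and a classifier $h$ has error $\frac12-\frac\beta2\int h(z)s(u,z)\gamma({\rm d}z)$. For typical $u$ and $h=\operatorname{sign}\ip{u,\cdot}$, the integral equals $2\int_0^\infty\sin(r\|u\|x)\gamma_1({\rm d}x)$, which is $\Omega(1/r)$ by integration by parts. For a fixed $h$, Lemma~\ref{lem:fourier} bounds the integral by $2\tau$ outside a set of $\mu$-measure $e^{-d}$. The difference in error is then $\Omega(\beta/r)>\eps$. So properties (i) and (ii) hold, and Theorem~\ref{thm:core} gives the bound.
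\end{proof}

\end{document}
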